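# CONDITIONS FOR ACYCLIC AND STAR-SHAPED SOLUTION SETS OF SYMMETRIC VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric vector equilibrium problems, and systems with any number of players, in Hausdorff topological vector spaces. Under the usual convexity, openness and coercivity hypotheses for existence, together with a ray condition at the solutions, we prove that the solution set is acyclic. Conversely, every finite-dimensional acyclic metric compactum occurs, up to homeomorphism. The ray condition is weaker than the joint concavity assumed by Zhong, Huang and Wong, and it admits coupled games that their assumptions exclude. Under part of their assumptions we prove that the solution set is star-shaped. Under all of them, every compact star-shaped subset of a Banach space occurs.

## 1. Introduction

Vector equilibrium problems combine the vector variational inequalities of Giannessi [12] with the equilibrium problems of Blum and Oettli [3]. Systems of such problems [1] model games with vector costs. The case of two players is called the symmetric vector equilibrium problem (see Fu [11]).

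For a single problem, connectedness of the solution set was studied by Gong [13], Chen, Gong and Yuan [5], and Han and Huang [15]. Zhong, Huang and Wong [23] proved connectedness for the symmetric problem. They assumed coercivity and bounded, lower semicontinuous data that are jointly concave in the strategies of the two players, and both cone-convex and cone-quasiconvex in the test variable. They obtained path-connectedness under a further monotonicity assumption.

Later, Farajzadeh [10] studied existence of solutions and convexity of the solution set without boundedness or monotonicity. Peng, Wang and Yang [20] treated connectedness and path-connectedness for symmetric problems ordered by addition-invariant sets. Related work includes connectedness on unbounded sets for vector variational inequalities and vector optimization [16, 17, 18], and contractibility in set optimization under a strict generalized convexity [6]. The usual tool in this literature is scalarization. A different line of work concerns scalar $P_0$ complementarity problems and weakly univalent mappings (Facchinei [9], Gowda and Sznajder [14]).

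This paper strengthens the main theorem of [23] in two ways, without scalarization.

In Section 3, joint concavity is replaced by a ray condition at the solutions. Apart from this condition, we keep only the hypotheses of a standard maximal element theorem. We conclude that all reduced Čech cohomology groups of the solution set vanish; connectedness is the case of degree zero. For closed strategy sets in finite dimensions, coercivity may be replaced by the existence of one bounded component. A converse shows that, for finite-dimensional metrizable solution sets, these hypotheses imply no further topological property. We also show that in Fu's model the assumptions of [23] force the solution set to be a Cartesian product, whereas ours do not.

In Section 4 we keep the cone-quasiconvexity and lower semicontinuity of [23], coercivity, and a weak form of concavity. We prove that the solution set is then star-shaped, with no monotonicity assumption. This result also has a converse.

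## 2. Preliminaries

Let $I$ be a nonempty set of players. For $i\in I$, let $X_i$ and $Y_i$ be real Hausdorff topological vector spaces, not necessarily locally convex. Let $A_i\subset X_i$ be nonempty and convex, and let $C_i\ne Y_i$ be a closed convex cone in $Y_i$ with nonempty interior. Put $X=\prod_i X_i$ and $K=\prod_i A_i$, and let $F_i:K\times A_i\to 2^{Y_i}$. We seek $z\in K$ such that
$$F_i(z,u)\cap(-\operatorname{int}C_i)=\emptyset,\qquad \forall i\in I,\ \forall u\in A_i. \tag{2.1}$$
The solution set is denoted by $S$. The improvement sets of player $i$ are
$$P_i(z)=\{u\in A_i: F_i(z,u)\cap(-\operatorname{int}C_i)\neq\emptyset\},$$
so $z\in S$ if and only if all $P_i(z)$ are empty.

**Remark 2.1.** The symmetric problem (SVEP) of [23] is the case $I=\{1,2\}$. There we write $A,B,F,G,C,P$ for $A_1,A_2,F_1,F_2,C_1,C_2$, and $z=(x,y)$. Fu's model is
$$F(x,y,u)=f(u,y)-f(x,y),\qquad G(x,y,v)=g(x,v)-g(x,y). \tag{2.2}$$

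A *box* is a set $D=\prod_i D_i$ with each $D_i\subset A_i$ nonempty, compact and convex. The convex hull of two compact convex sets is compact, so the boxes are directed by inclusion. They cover $K$. The problem restricted to $D$ has the solution set
$$S(D)=\{z\in D: P_i(z)\cap D_i=\emptyset \text{ for all } i\}.$$

**Definition 2.1.** Let $T$ be a set-valued mapping from a convex set to a space ordered by a cone $C$, and write $a_t=ta+(1-t)b$. The following inclusions are required for all $a,b$ and $t\in[0,1]$. We call $T$

(i) *$C$-convex* if $tT(a)+(1-t)T(b)\subset T(a_t)+C$;

(ii) *$C$-quasiconvex* if $T(a)\subset T(a_t)+C$ or $T(b)\subset T(a_t)+C$;

(iii) *$C$-concave* if $T(a_t)\subset tT(a)+(1-t)T(b)+C$;

(iv) *naturally $C$-quasiconcave* if $T(a_t)\subset\bigcup_{\lambda\in[0,1]}\big(\lambda T(a)+(1-\lambda)T(b)\big)+C$.

Notions (i)–(iii) are those of [23]. Notion (iv) is modelled on Tanaka [22] and is implied by (iii). As usual, $T$ is *lower semicontinuous* if $\{a:T(a)\cap V\ne\emptyset\}$ is open for every open set $V$.

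**Definition 2.2.** A point $z\in K$ *escapes from* $s\in K$ if the set $\{i:z_i\ne s_i\}$ is nonempty and finite and, for each $i$ in this set, there is $\tau_i>0$ with
$$z_i+\tau_i(z_i-s_i)\in P_i(z).$$
Thus every player who has left $s$ gains by moving further along the same ray.

We shall use the following conditions.

**(H)** For all $i\in I$, $z\in K$ and $u\in A_i$, the set $P_i(z)$ is convex, $z_i\notin P_i(z)$, and $P_i^{-1}(u)=\{z':u\in P_i(z')\}$ is open in $K$.

**(R)** No point of $K$ escapes from a point of $S$.

**(K1)** There is a box $D^0$ such that each $z\in K\setminus D^0$ satisfies $P_i(z)\cap D_i^0\neq\emptyset$ for some $i$.

**(K2)** The set $I$ is finite, each $X_i$ is finite-dimensional, each $A_i$ is closed, and $S$ has a nonempty bounded connected component.

Condition (K1) is the coercivity condition of [23]. It holds automatically when $K$ is compact.

We write $H^*$ for Čech cohomology with coefficients in an arbitrary abelian group $\Gamma$. We use its standard properties for compact Hausdorff pairs, including cup products, strong excision and continuity [21]. Continuity says that the cohomology of the intersection of a downward directed family of compact pairs is the direct limit of their cohomologies. A class is *trivial* if it vanishes in reduced cohomology, that is, if it is zero in positive degree or constant in degree zero.

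**Definition 2.3.** (i) A nonempty compact Hausdorff space is *acyclic* if all its cohomology classes are trivial, for every $\Gamma$. Such a space is connected.

(ii) A set $M$ in a topological vector space is *star-shaped* with respect to $m_0\in M$ if $[m_0,m]\subset M$ for all $m\in M$. Such a set is contractible and path-connected.

The first lemma is the compact case of a theorem of Deguire, Tan and Yuan.

**Lemma 2.1.** ([7]; see also [23, Lemma 2.2]). *Let $P_i:K\to2^{A_i}$, $i\in I$, be any mappings satisfying (H). For every box $D$, the compact set $\{z\in D:P_i(z)\cap D_i=\emptyset\text{ for all }i\}$ is nonempty.*

**Lemma 2.2.** *Suppose that $F_i(z,z_i)\subset C_i$ for all $i$ and $z$.*

(i) *If each $F_i(\cdot,u)$ is lower semicontinuous and each $F_i(z,\cdot)$ is $C_i$-convex or $C_i$-quasiconvex, then (H) holds.*

(ii) *If each $F_i(\cdot,u)$ is naturally $C_i$-quasiconcave, then (R) holds. Moreover, for $s,w\in K$ and $u\in A_i$,*
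$$u\notin P_i(s),\quad F_i(w,u)\subset C_i\quad\Longrightarrow\quad u\notin P_i(z)\ \text{ for all } z\in[s,w]. \tag{2.3}$$

*Proof.* We use $\operatorname{int}C_i+C_i\subset\operatorname{int}C_i$ and $0\notin\operatorname{int}C_i$.

(i) The cone $C_i$ misses $-\operatorname{int}C_i$, so $z_i\notin P_i(z)$. Lower semicontinuity makes $P_i^{-1}(u)$ open. If $u$ lies between two points of $P_i(z)$, either convexity assumption shows that $F_i(z,u)+C_i$ meets $-\operatorname{int}C_i$. Hence $u\in P_i(z)$.

(ii) In the situation of (2.3), each element of $F_i(z,u)$ has the form $\lambda a+c$ with $\lambda\in[0,1]$, $a\notin-\operatorname{int}C_i$ and $c\in C_i$. Such an element is not in $-\operatorname{int}C_i$. This proves (2.3).

Suppose that $z$ escapes from $s\in S$. Choose $i$ with the smallest $\tau_i$ in Definition 2.2, and put $w=z+\tau_i(z-s)$. Then $w\in K$ by convexity of the sets $A_j$. Also $z\in[s,w]$ and $w_i\in P_i(z)$. This contradicts (2.3) with $u=w_i$. □

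The next lemma is a cohomological form of Browder's continuation theorem [4] and belongs to the theory of Dold's fixed point transfer [8]. We give a direct proof of the version we need.

**Lemma 2.3.** *Let $(\Delta,\Lambda)$ be a compact Hausdorff pair, $Q\subset\mathbb R^n$ a nonempty compact convex set, and $h:\Delta\times Q\to Q$ a continuous mapping. Put*
$$\Phi=\{(a,q):h(a,q)=q\},\qquad \Phi_0=\Phi\cap(\Lambda\times Q).$$
*Then the projection $p(a,q)=a$ induces an injection $p^*:H^*(\Delta,\Lambda)\to H^*(\Phi,\Phi_0)$.*

*Proof.* Let $\mathbb B$ be the closed unit ball. We may assume that $n\ge1$ and $Q\subset\frac12\mathbb B$. Extend $h$ to $W=\Delta\times\mathbb B$ by means of the metric projection onto $Q$. This does not change $\Phi$. Put $W_0=\Lambda\times\mathbb B$ and $g(a,q)=q-h(a,q)$. For $0<\varepsilon\le\frac12$, let
$$W^-_\varepsilon=\{|g|\le\varepsilon\},\qquad W^+_\varepsilon=\{|g|\ge\varepsilon\}.$$

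Let $p^*\theta=0$, and let $\theta'$ be the pullback of $\theta$ to $(W,W_0)$. By excision, $\theta'$ vanishes on $(\Phi\cup W_0,W_0)$. By continuity it vanishes on $(W^-_\varepsilon\cup W_0,W_0)$ for some $\varepsilon$. Hence $\theta'$ comes from a class $\theta''\in H^*(W,W^-_\varepsilon\cup W_0)$.

Let $\omega$ generate $H^n(2\mathbb B,\{\varepsilon\le|q|\le2\};\mathbb Z)$. It restricts to a generator $\omega_0$ of $H^n(\mathbb B,\partial\mathbb B;\mathbb Z)$. The homotopy $q-th(a,q)$, $t\in[0,1]$, has norm at least $\frac12$ on $\Delta\times\partial\mathbb B$. So $g^*\omega\in H^n(W,W^+_\varepsilon;\mathbb Z)$ restricts on $(W,\Delta\times\partial\mathbb B)$ to the pullback of $\omega_0$.

Consequently $\theta\times\omega_0$ is the image of $\theta''\smile g^*\omega\in H^*(W,W)=0$. The cross product with $\omega_0$ is the suspension isomorphism, so $\theta=0$. □

The following lemma is the main step. Its proof uses a regularization, as in the method of Aronszajn [2] and in weak univalence theory [14]. Those methods use injective regularized mappings. Here we control only the fibres over solutions.

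**Lemma 2.4.** *Suppose that $K$ is compact and (H) holds. Let $L\subset S$ be a nonempty compact set such that no point escapes from a point of $L$. Then every class in $H^k(S)$, $k\ge0$, is trivial on $L$.*

*Proof.* Let $\xi\in H^k(S)$. A Čech class is induced from a compact polyhedron, and such a polyhedron is a Euclidean neighborhood retract. Hence $\xi=\varphi^*\eta$ for an open set $\Omega\subset\mathbb R^d$, a class $\eta\in H^k(\Omega)$ and a continuous mapping $\varphi:S\to\Omega$. Extend $\varphi$ to a continuous mapping $K\to\mathbb R^d$, and put $U=\varphi^{-1}(\Omega)$. Choose $\delta>0$ so that the open $2\delta$-neighborhood of $\varphi(S)$ lies in $\Omega$.

*Step 1: regularization.* The open sets $P_i^{-1}(u)$ cover the compact set $K\setminus U$. By Urysohn's lemma there are finitely many indices $i_j\in I$, points $u_j\in A_{i_j}$ and continuous functions $\beta_j:K\to[0,\infty)$ such that
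$$\beta_j(z)>0\ \Longrightarrow\ u_j\in P_{i_j}(z),\qquad\qquad \sum_j\beta_j>0\ \text{ on } K\setminus U.$$
Define $T:K\to X$ and functions $b_i$ by
$$T_i(z)=\sum_{j:\,i_j=i}\beta_j(z)(z_i-u_j),\qquad b_i(z)=\sum_{j:\,i_j=i}\beta_j(z).$$
If $b_i(z)=0$, then $T_i(z)=0$. If $b_i(z)>0$, then (H) gives
$$T_i(z)=b_i(z)(z_i-w_i)\ne0\quad\text{for some } w_i\in P_i(z). \tag{2.4}$$

Thus the compact set $T(K\setminus U)$ misses a neighborhood of $0$. The compact set $K-K$ is bounded. After multiplying all $\beta_j$ by a large constant, we may therefore assume that $T(K\setminus U)$ misses $K-K$. Put $\Psi(z)=z+T(z)$. Then
$$\Psi(z)\in K\ \Longrightarrow\ z\in U. \tag{2.5}$$
We also have
$$\Psi(z)=s\in L\ \Longrightarrow\ z=s. \tag{2.6}$$
Indeed, $z-s=-T(z)$ has finitely many nonzero coordinates. For each of them, (2.4) gives
$$z_i+b_i(z)^{-1}(z_i-s_i)=w_i\in P_i(z).$$
So $z$ would escape from $s$ if $z\neq s$.

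*Step 2: finite-dimensional sets near $L$.* The set
$$E=\{z\in\Psi^{-1}(K):|\varphi(z)-\varphi(\Psi(z))|\ge\delta\}$$
is compact, and $\Psi(E)$ misses $L$ by (2.6). Hence
$$O=\{a\in K\setminus\Psi(E):\operatorname{dist}(\varphi(a),\varphi(S))<\delta\}$$
is an open neighborhood of $L$ in $K$, and
$$\Psi(z)=a\in O\ \Longrightarrow\ [\varphi(z),\varphi(a)]\subset\Omega. \tag{2.7}$$

Let $\Delta\subset K$ be the convex hull of a finite set, and let $\Lambda\subset\Delta\cap O$ be nonempty and compact. We claim that $\alpha=(\varphi|_\Lambda)^*\eta$ is trivial.

Let $J$ be the finite set of the indices $i_j$. For $i\in J$, let $Q_i\subset A_i$ be the convex hull of the $i$-th projection of $\Delta$ and the points $u_j$ with $i_j=i$. Then $Q=\prod_{i\in J}Q_i$ is a finite-dimensional compact convex set. For $(a,q)\in\Delta\times Q$, let $z(a,q)\in K$ have coordinates $q_i$ for $i\in J$ and $a_i$ otherwise. Define $h:\Delta\times Q\to Q$ by
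$$h_i(a,q)=\frac{a_i+\sum_{j:\,i_j=i}\beta_j(z(a,q))\,u_j}{1+b_i(z(a,q))}.$$
Then $h(a,q)=q$ if and only if $\Psi(z(a,q))=a$.

Take $\Phi$, $\Phi_0$ and $p$ as in Lemma 2.3. By (2.5), $\varphi\circ z$ maps $\Phi$ into $\Omega$, so it defines a class $\zeta=(\varphi\circ z)^*\eta\in H^k(\Phi)$. By (2.7), the restrictions of $\varphi\circ z$ and $\varphi\circ p$ to $\Phi_0$ are homotopic in $\Omega$. Writing $\partial$ for the connecting homomorphisms of the two pairs, we obtain
$$p^*\partial\alpha=\partial p^*\alpha=\partial(\zeta|_{\Phi_0})=0.$$
Lemma 2.3 gives $\partial\alpha=0$. So $\alpha$ extends to the contractible set $\Delta$, and the claim follows.

*Step 3: passage to $L$.* We realize a skeleton of a nerve in $K$, a device from the theory of retracts [19]. By compactness there is a neighborhood $V$ of $0$ in $X$ such that $(L+V)\cap K\subset O$ and
$$|\varphi(z)-\varphi(z')|<\delta\quad\text{whenever } z,z'\in K,\ z-z'\in V.$$
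Choose a balanced open neighborhood $V'$ of $0$ such that the sum of $k+1$ copies of $V'$ lies in $V$. Cover $L$ by finitely many sets $L\cap(s^l+V')$ with $s^l\in L$. Let $\mathcal N$ be the nerve of this cover and $\mathcal N^k$ its $k$-skeleton. A subordinate partition of unity gives a mapping $\kappa:L\to\mathcal N$. Define $\pi:\mathcal N\to K$ and $\psi:\mathcal N\to\mathbb R^d$, affine on simplices, by $\pi(l)=s^l$ and $\psi(l)=\varphi(s^l)$.

Let $\sigma$ be a simplex, and let $s$ be any common point of the corresponding members of the cover. Then $s^l-s\in V'$ for each vertex $l$ of $\sigma$. So $\psi(\sigma)$ lies in the open $\delta$-ball about $\varphi(s)$, which is contained in $\Omega$. If $\dim\sigma\le k$, then also $\pi(\sigma)\subset(s+V)\cap K\subset O$, and $\varphi(\pi(\sigma))$ lies in the same ball. Linear homotopies in $\Omega$ therefore give
$$\psi\circ\kappa\simeq\varphi|_L,\qquad \psi|_{\mathcal N^k}\simeq\varphi\circ\pi|_{\mathcal N^k}.$$

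Apply Step 2 with $\Delta=\operatorname{co}\{s^l\}$ and $\Lambda=\pi(\mathcal N^k)$. It shows that $\psi^*\eta$ is trivial on $\mathcal N^k$. Restriction to the $k$-skeleton is injective on reduced cohomology of degree $k$, so $\psi^*\eta$ is trivial on $\mathcal N$. Hence $\xi|_L=\kappa^*\psi^*\eta$ is trivial. □

## 3. Connectedness and Acyclicity of the Solution Set

We now prove the main result, and then examine how far its conclusion and hypotheses are optimal.

**Theorem 3.1.** *Assume that*

(i) *the improvement sets satisfy (H);*

(ii) *the ray condition (R) holds;*

(iii) *(K1) or (K2) holds.*

*Then $S$ is nonempty, compact and acyclic. In particular, it is connected.*

*Proof.* By (H), $S$ is closed in $K$. Let $L\subset S$ be nonempty and compact, and let $D\supset L$ be a box. The problem restricted to $D$ satisfies (H), and escape in the restricted problem implies escape in the original one. So Lemma 2.4 shows that
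$$\text{every class in } H^*(S(D)) \text{ is trivial on } L. \tag{3.1}$$

Suppose that (K1) holds. For boxes $D\supset D^0$ we have
$$S(D)=\{z\in D^0:P_i(z)\cap D_i=\emptyset\text{ for all }i\}.$$
These compact sets are nonempty by Lemma 2.1. They decrease as $D$ increases, and their intersection is $S$. Hence $S$ is nonempty and compact. By continuity, every class on $S$ extends to some $S(D)$, and so it is trivial by (3.1).

Suppose that (K2) holds. Then $S$ is a closed subset of a Euclidean space and has a compact component. By the Šura-Bura theorem, a compact component of a locally compact Hausdorff space lies in a compact open subset. Let $L$ be such a subset of $S$. Choose $\rho>0$ with $\operatorname{dist}(s,L)>\rho$ for all $s\in S\setminus L$, and put
$$N=\{z\in K:\operatorname{dist}(z,L)\le\rho\}.$$
The compact set $N$ lies in a box. As $D$ runs over the boxes containing $N$, the compact sets $S(D)\cap N$ decrease to $S\cap N=L$. For all large $D$ they therefore miss $\{z:\operatorname{dist}(z,L)=\rho\}$, and so
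$$S(D)\cap N\ \text{ is open and closed in } S(D). \tag{3.2}$$

If there were a point $s\in S\setminus L$, we could take such a box containing $s$. The indicator function of $S(D)\cap N$ would be a class in $H^0(S(D);\mathbb Z)$ that is not trivial on $L\cup\{s\}$, contrary to (3.1). Thus $S=L$.

Finally, each class on $S$ extends to $S(D)\cap N$ for some large $D$ by continuity, and then to $S(D)$ by (3.2). It is trivial by (3.1). □

**Remark 3.1.** (i) By Lemma 2.2, Theorem 3.1 contains [23, Theorem 3.1]. Boundedness of the data and local convexity are removed, and either of the two convexity assumptions suffices. Joint concavity is replaced by (R), and connectedness is strengthened to acyclicity.

(ii) Let $F_i(z,u)=\langle T_i(z),u-z_i\rangle$ on a finite product of Euclidean spaces, where $T$ is a continuous Cartesian $P_0$ mapping. This means that for $z\ne s$ there is $i$ with $z_i\ne s_i$ and $\langle T_i(z)-T_i(s),z_i-s_i\rangle\ge0$. For $s\in S$ we get $\langle T_i(z),z_i-s_i\rangle\ge0$, so (R) holds. Case (K2) thus extends the connectedness theorem of Facchinei [9].

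(iii) The proof uses only the sets $P_i$. It applies equally to variable cones or other ordering sets, provided the resulting $P_i$ satisfy (i)–(iii) of the theorem.

**Theorem 3.2.** *Let $M$ be a finite-dimensional acyclic compact metric space. There is an (SVEP) satisfying (H), (R) and (K1) whose solution set is homeomorphic to $M$. One can take $A$ to be a Euclidean ball, $B=\{0\}$, $G\equiv0$, and $F$ real-valued, continuous and convex in $u$, with $F(x,0,x)=0$.*

*Proof.* Embed $M$ in a sphere $\mathbb S^n$. Regard $\mathbb S^n$ as a great sphere in the boundary of the closed unit ball $A\subset\mathbb R^{n+4}$, and put $\Omega=\partial A\setminus M$.

By Alexander duality, $\Omega$ has zero reduced integral homology. By general position, each loop in $\Omega$ can be moved within $\Omega$ into $\partial A\setminus\mathbb S^n$. This subset of $\Omega$ is homotopy equivalent to $\mathbb S^2$, so $\Omega$ is simply connected. By the Hurewicz and Whitehead theorems, the manifold $\Omega$ is contractible. It is therefore an absolute extensor for metric spaces [19].

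The set
$$E=\{x\in A\setminus M:\ |x|\ge\tfrac12,\ \ 1-|x|\le\operatorname{dist}(x/|x|,M)\}$$
is a closed neighborhood of $\Omega$ in $A\setminus M$, and $x\mapsto x/|x|$ maps it into $\Omega$. Extend this mapping to a continuous $r:A\setminus M\to\Omega$. Put
$$\nu(x)=\frac{x}{|x|}\quad(x\in E),\qquad \nu(x)=\frac{r(x)-x}{|r(x)-x|}\quad(|x|<1).$$
The formulas agree where both apply, so $\nu$ is a continuous unit field on $A\setminus M$. The ray from $x$ in the direction $\nu(x)$ meets $\partial A$ only at $r(x)\notin M$. Hence the continuous function
$$c(x)=\max\Big\{0,\ \max_{s\in M}\frac{\langle \nu(x),s-x\rangle}{|s-x|}\Big\}$$
takes values in $[0,1)$.

Let $C=P=\mathbb R_+$. Put $F(x,0,u)=0$ for $x\in M$, and otherwise
$$F(x,0,u)=\operatorname{dist}(x,M)\big(\langle \nu(x),u-x\rangle+c(x)|u-x|\big).$$
Then $F$ is continuous, convex in $u$, and zero for $u=x$. So (H) holds, and (K1) holds by compactness.

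If $x\notin M$, then $u=x-t\nu(x)\in A$ for small $t>0$, and $F(x,0,u)<0$. Thus $S=M\times\{0\}$. If $s\in M$ and $u=x+\tau(x-s)\in A$ with $\tau>0$, then $F(x,0,u)\ge0$ by the choice of $c$. This gives (R). □

**Remark 3.2.** Among finite-dimensional metrizable spaces, the solution sets in Theorem 3.1 are therefore exactly the acyclic compacta. One example is the Poincaré homology sphere with an open ball removed, which is not simply connected. Another is the pseudo-arc, which contains no arc.

The second example lies outside the scalarization scheme of [23], which writes $S$ as the image of a convex set under an upper semicontinuous mapping with nonempty convex values. For the pseudo-arc these values would be points, and the image would be path-connected.

The next proposition compares (R) with concavity when the data vanish on the diagonal, as they do in (2.2).

**Proposition 3.1.** *Suppose that (H) holds, that $0\in F_i(z,z_i)\subset C_i$, and that $F_i(z,\cdot)$ is $C_i$-convex, for all $i$ and $z$.*

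(i) *If $S(D)$ is connected for every box $D$, then (R) holds.*

(ii) *If each $F_i(\cdot,u)$ is naturally $C_i$-quasiconcave, then whether $P_i(z)$ is empty depends only on $z_i$. In particular, $S$ is a Cartesian product of subsets of the $A_i$.*

*Proof.* Convexity and $0\in F_i(z,z_i)$ give
$$u\in P_i(z)\ \Longrightarrow\ z_i+t(u-z_i)\in P_i(z)\quad\text{for } 0<t\le1. \tag{3.3}$$

(i) Suppose that $z$ escapes from $s\in S$. Let $J=\{i:z_i\ne s_i\}$, and let $u_i\in P_i(z)$, $i\in J$, be the points given by Definition 2.2. Put $D=\prod_i[s_i,z_i]$. Clearly $s\in S(D)$. For $i\in J$, the point $z_i$ lies between $u_i$ and any point of $D_i$. For $i\notin J$ we have $D_i=\{z_i\}$. So (H) gives $z\in S(D)$.

If $z'\in D$ is near $z$, then $u_i\in P_i(z')$ for all $i\in J$. If moreover $z'_i\ne z_i$ for some $i$, then (3.3) gives $z_i\in P_i(z')$, so $z'\notin S(D)$. Thus $z$ is isolated in $S(D)$. Since $z\neq s$, the set $S(D)$ is disconnected.

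(ii) Let $P_i(s)=\emptyset$, let $s'\in K$ satisfy $s'_i=s_i$, and let $u\in A_i$. For $\sigma,\theta\in(0,1)$, obtain $w$ from $s'$ by replacing its $i$-th coordinate with $s_i+\sigma(u-s_i)$. Put $z=(1-\theta)s+\theta w$. By (2.3), $w_i\notin P_i(z)$. Since
$$w_i=z_i+\frac{\sigma-\theta\sigma}{1-\theta\sigma}(u-z_i),$$
(3.3) gives $u\notin P_i(z)$. As $\sigma\to0$ and $\theta\to1$, we have $z\to s'$. Since $P_i^{-1}(u)$ is open, $u\notin P_i(s')$. □

Thus, under the assumptions of [23], the best replies in Fu's model do not depend on the opponent's strategy. Theorem 3.1 has no such restriction, as the following example shows.

**Example 3.1.** Let $A\subset\mathbb R^p$ and $B\subset\mathbb R^q$ be nonempty, compact and convex. Let $a_1,\dots,a_m:B\to\mathbb R^p$ be $\alpha$-Lipschitz and $b_1,\dots,b_n:A\to\mathbb R^q$ be $\beta$-Lipschitz. Consider (2.2) with $C=\mathbb R^m_+$, $P=\mathbb R^n_+$ and
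$$f(x,y)=\big(|x-a_k(y)|^2\big)_{k\le m},\qquad g(x,y)=\big(|y-b_l(x)|^2\big)_{l\le n}.$$
Conditions (H) and (K1) hold. We show that $\alpha\beta\le1$ implies (R), so that $S$ is acyclic.

Let $(x,y)$ escape from $(\bar x,\bar y)\in S$, say with $x\ne\bar x$. Then $\langle x-a_k(y),x-\bar x\rangle<0$ for all $k$. Since $(\bar x,\bar y)$ is a solution, $\langle\bar x-a_k(\bar y),x-\bar x\rangle\ge0$ for some $k$. Subtracting gives $|x-\bar x|<\alpha|y-\bar y|$. Hence $y\ne\bar y$, and likewise $|y-\bar y|<\beta|x-\bar x|$. So $\alpha\beta>1$.

Now take $A=B=[-1,1]$, $m=n=1$, $a_1(y)=\alpha y$ and $b_1(x)=\alpha x$. For $\alpha=1$, the set $S$ is the diagonal, which is not a product. For $\alpha>1$ it consists of three points, so the bound $\alpha\beta\le 1$ is sharp.

## 4. Path-connectedness of the Solution Set

We now identify assumptions of [23] that already give path-connectedness. Call $z^*\in K$ a *strong solution* if $F_i(z^*,u)\subset C_i$ for all $i\in I$ and $u\in A_i$.

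**Theorem 4.1.** *Assume that, for all $i\in I$, $z\in K$ and $u\in A_i$,*

(i) *$F_i(z,z_i)\subset C_i$;*

(ii) *$F_i(z,\cdot)$ is $C_i$-quasiconvex;*

(iii) *$F_i(\cdot,u)$ is lower semicontinuous and naturally $C_i$-quasiconcave.*

*If (K1) or (K2) holds, then a strong solution exists, and $S$ is compact and star-shaped with respect to every strong solution. In particular, $S$ is contractible and path-connected.*

*Proof.* By Lemma 2.2, Theorem 3.1 applies to (2.1) and to its restriction to any box. So $S$ is compact and each $S(D)$ is connected.

There is a compact set $N$ with $S(D)\subset N\subset D$ for all large boxes $D$. Under (K1), take $N=D^0$. Under (K2), take the set $N$ in (3.2) and use the connectedness of $S(D)$.

Put
$$P_i'(z)=\{u\in A_i:F_i(z,u)\not\subset C_i\}\supset P_i(z).$$
These mappings satisfy (H). Indeed, $z_i\notin P_i'(z)$ by (i), and the sets $(P_i')^{-1}(u)$ are open by (iii), since $C_i$ is closed. If $u\in[u_1,u_2]$ and $F_i(z,u)\subset C_i$, then (ii) gives $F_i(z,u_1)\subset C_i$ or $F_i(z,u_2)\subset C_i$. So $P_i'(z)$ is convex.

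By Lemma 2.1, the sets
$$S'(D)=\{z\in D:P_i'(z)\cap D_i=\emptyset\text{ for all }i\}\subset S(D)$$
are nonempty and compact. For large $D$ they lie in $N$, and hence decrease as $D$ increases. They have a common point, which is a strong solution.

Finally, let $z^*$ be any strong solution and let $s\in S$. Applying (2.3) with $w=z^*$ to every $i$ and $u$ gives $[s,z^*]\subset S$. □

**Remark 4.1.** The hypotheses of [23, Theorem 3.1] imply those of Theorem 4.1. Hence the monotonicity assumption $(\Sigma)$ can be deleted from the path-connectedness result [23, Theorem 4.1]. In our notation, $(\Sigma)$ says that for $z\ne z'$ there is $i$ with $z_i'\in P_i(z)$ or $z_i\in P_i(z')$. It therefore allows at most one solution.

The conclusion of Theorem 4.1 is exact in Banach spaces, even under the full hypotheses of [23].

**Theorem 4.2.** *Let $M$ be a compact star-shaped subset of a Banach space. There is an (SVEP) with solution set $M\times\{0\}$ that satisfies all the hypotheses of [23, Theorem 3.1].*

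*Proof.* Let $M$ be star-shaped with respect to $m_0$. Its closed convex hull $A$ is compact by Mazur's theorem. Take $B=\{0\}$, $P=\mathbb R_+$ and $G\equiv0$. Let $C$ be the cone of nonnegative functions in the Banach space of continuous real functions on $M$. It is closed, convex and pointed, and has nonempty interior. Define
$$F(x,0,u)(m)=\|u-m_0\|-\operatorname{dist}(x,[m_0,m]),\qquad m\in M.$$

The mapping $F$ is continuous and bounded, and $F(x,0,x)\in C$. It is $C$-concave in $x$, because the distance to a segment is convex. It depends on $u$ only through the constant function $\|u-m_0\|$, so it is both $C$-convex and $C$-quasiconvex in $u$. Coercivity holds by compactness.

Since $M$ is the union of the segments $[m_0,m]$, we have $F(x,0,u)\in-\operatorname{int}C$ if and only if $\|u-m_0\|<\operatorname{dist}(x,M)$. Such a $u\in A$ exists exactly when $x\notin M$. □

**Remark 4.2.** If $M$ is a union of $k$ segments issuing from $m_0$, it suffices to let $m$ run over their $k$ end points, and then $C=\mathbb R^k_+$. Thus the hypotheses of [23] alone do not give the convexity studied in [10], even for two criteria in the plane.

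The last example shows that $C_i$-quasiconvexity cannot be replaced by $C_i$-convexity in Theorem 4.1.

**Example 4.1.** Let $M\subset\mathbb R^3$ be the closure of $\{(t,t^2,\sin(1/t)):0<t\le1\}$. Take $A=\operatorname{co}M$, $B=\{0\}$, $G\equiv0$, $C=\mathbb R^2_+$ and the linear mapping
$$F(x,0,u)=(x_1-u_1,\ u_2-x_2).$$
All hypotheses of [23, Theorem 3.1] other than $C$-quasiconvexity hold.

Each $x\in A$ satisfies $x_1^2\le x_2\le x_1\le1$. If $x_2>x_1^2$, then $x_1<1$, and a point $u\in M$ with $u_1$ slightly larger than $x_1$ gives $F(x,0,u)\in-\operatorname{int}C$. If $x_2=x_1^2$, then $u_1>x_1$ implies $u_2>x_2$, so $(x,0)$ is a solution.

By strict convexity of $t^2$, a point of $A$ with $x_2=x_1^2$ is a convex combination of points of $M$ with first coordinate $x_1$. These points form a singleton or a segment, so $x\in M$. Hence $S=M\times\{0\}$ is a closed topologist's sine curve. It is acyclic, as Theorem 3.1 asserts, but it is not path-connected.
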